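# AN INTEGRAL TEST FOR BOUNDED OPPORTUNITY COST IN QUANTILES FOR AVERAGE COST MARKOV CONTROL PROCESSES WITH WEIGHTED NORMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider average cost Markov control processes on Borel spaces under drift and minorization conditions in a weighted norm, with a solvable optimality equation, a fourth moment bound on the cost and a positive limiting variance. We show that some horizon-independent policy keeps each quantile of the $n$-stage cost within a bounded distance of its $n$-stage optimum if and only if an explicit integral converges. If it diverges, and the variance-penalized optimal average cost is differentiable at zero penalty, we find the exact leading term of the loss of a canonical policy. Even when the optimal action is unique, this loss can grow like $\log n$ or like $n^b$ for any $0<b<1/2$.

*Mathematics Subject Classification*: 93E20, 90C40, 60F05.

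*Key words and phrases*: Markov control processes, average cost, weighted norms, opportunity cost, quantiles, Berry–Esseen bounds.

## 1. Introduction

Gordienko and Hernández-Lerma [6, 7] proved, under hypotheses on weighted norms, that value iteration converges and that a canonical stationary policy $f^*$ is optimal in the strong sense of Flynn [5]. Inequality (4.1) of [7] says more: the *opportunity cost* of $f^*$, its expected $n$-stage cost minus the least possible one, is bounded in $n$. Thus knowing the horizon is worth almost nothing in the mean. We ask whether the same holds for the distribution of the cost, that is, for each of its quantiles.

Under Assumptions 2.1 and 2.2 below, our main result (Theorem 2.4) answers this question by an integral test. The integrand measures how cheaply the second and third cumulants of the cost can be changed. The proof rests on an expansion of the optimal quantiles (Theorem 2.5), valid when the variance cannot be changed for free. If the loss of $f^*$ is unbounded but subpolynomial, no horizon-independent policy reduces it by a fixed fraction for all large $n$ (Theorem 2.6). In particular, in a continuous model with a unique optimal action and a quadratic mean–variance frontier, the price of not knowing the horizon is $(K/\sigma^2+o(1))\log n$ at every quantile (Corollary 2.8). Here $K$ is the curvature coefficient of the frontier and $\sigma^2$ is the limiting variance.

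The closest earlier work is that of Mandl and his collaborators [10, 12, 13], who compare the cost distributions of arbitrary policies in finite models on the scale of the central limit theorem. For fixed stationary policies, limit theorems and error bounds are given in [3, 8, 16, 19]. Dynamic programming for quantiles at a fixed horizon is treated in [11, 18]. When the variance can be chosen at no cost, feedback changes the limit law itself [4, 14]. Bolthausen [2] found a logarithmic loss in the martingale central limit theorem caused by varying third moments. The logarithm in Corollary 2.8 has a different source, namely small changes of variance that are paid for in the mean.

We borrow the splitting construction from [15], the martingale decomposition from [12], and the use of barriers for controlled walks from works such as [1]. The test function in Section 4 is a variant of Stein's [17]. The results are stated in Section 2 and proved in Sections 3–5. Section 6 treats an inventory system in which bounded, logarithmic and polynomial losses all occur.

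## 2. Assumptions and main results

Let $(X,A,Q,c)$ be a Markov control model on Borel spaces as in [7], with set $\mathbb K$ of feasible state–action pairs. Let $\Delta$ be the class of all randomized, history-dependent policies. We write
$$Qu(x,a):=\int u(y)\,Q(dy\mid x,a),\qquad S_n:=\sum_{t<n}c(x_t,a_t).$$
The initial state is arbitrary but fixed. The letter $C$ denotes constants that may depend on the model, the initial state and the quantile levels under consideration, but not on the horizon or the policy. The standard normal distribution function and density are $\Phi$ and $\varphi$, and $Z$ is a standard normal variable.

**ASSUMPTION 2.1.** There are measurable functions $v:X\to[1,\infty)$ and $h:\mathbb K\to[0,1]$, a probability measure $\nu$ with $\nu(v)<\infty$, and $\beta\in(0,1)$ such that, on $\mathbb K$:

(a) $Q(\cdot\mid x,a)\ge h(x,a)\nu(\cdot)$;

(b) $Qv(x,a)\le h(x,a)\nu(v)+\beta v(x)$;

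(c) $0\le c(x,a)\le Cv(x)^{1/4}$;

(d) there are a constant $\varrho^*$, a measurable function $H$ with $|H|\le Cv$, and a stationary policy $f^*$ for which
$$D(x,a):=c(x,a)+QH(x,a)-H(x)-\varrho^*\ge0,\qquad D(x,f^*(x))=0 .$$

*Remark.* Assumptions 2.1–2.4 of [7] imply (a), (b) and (d). Indeed, after rescaling $v$ one may take $h=(Qv-\beta v)^+/\nu(v)$, and (d) is Theorem 2.5 of [7]. Condition (c) holds, for instance, for polynomially bounded nonnegative costs in the queue of [7, Section 5]. We do not need aperiodicity.

Normalize $H$ so that $\nu(H)=0$, and put $\Psi:=Q(H^2)-(QH)^2$. Let $\pi$ be the invariant probability measure of $f^*$.

**ASSUMPTION 2.2.** The limiting variance $\sigma^2:=\int\Psi(x,f^*(x))\,\pi(dx)$ is positive.

**DEFINITION 2.3.** For $0<\alpha<1$ let
$$q_n(\delta,\alpha):=\min\{s:P^\delta(S_n\le s)\ge\alpha\},\qquad q_n^*(\alpha):=\inf_\Delta q_n(\delta,\alpha).$$
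The *opportunity cost of $\delta$ at level $\alpha$* is $OC_n(\delta,\alpha):=q_n(\delta,\alpha)-q_n^*(\alpha)$.

By Assumption 2.1(a), each transition can be generated as follows. With probability $h(x_t,a_t)$ a *regeneration* occurs and $x_{t+1}$ is drawn from $\nu$. Otherwise $x_{t+1}$ is drawn from the normalized kernel $\widehat Q:=Q-h\nu$. We may let policies observe the regenerations. The state–action process then still has transition law $Q$ given its own past, so its law is also produced by a member of $\Delta$.

A *cycle* starts from $x_0\sim\nu$, follows any policy, and ends at the first regeneration time $\tau\ge1$. Let $W:=S_\tau-\tau\varrho^*$. Let $\mathcal P$ be the set of all possible laws of $(\tau,W)$, and let $P^*$ be the law under $f^*$. For $P\in\mathcal P$ define
$$d_1:=\frac{EW}{E\tau},\qquad d_2:=\frac{E(W^2-\sigma^2\tau)}{2E\tau},\qquad d_3:=\frac{E(W^3-3\sigma^2\tau W)}{6E\tau}-\kappa, \tag{2.1}$$
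where the constant $\kappa$ is chosen so that $d_3(P^*)=0$. By Lemma 3.1 these numbers are bounded, all three vanish at $P^*$, and $d_1\ge0$. One may read $d_1$ as the price per stage of the changes $d_2$ and $d_3$ in the second and third cumulants. Set
$$g(m):=\sup_{\mathcal P}\Big[\frac{|d_2|}{\sigma\sqrt m}+\frac{|d_3|}{\sigma^2m}-d_1\Big],\qquad I(n):=1+\int_1^n g(m)\,dm . \tag{2.2}$$
The function $\sqrt m\,g(m)$ is nonnegative and nonincreasing on $(0,\infty)$.

**THEOREM 2.4.** *Under Assumptions 2.1 and 2.2 the following are equivalent:*

(a) $\int_1^\infty g(m)\,dm<\infty$;

(b) $\sup_\Delta P^\delta(S_n\le n\varrho^*+\sigma z\sqrt n)=\Phi(z)+O(n^{-1/2})$ *uniformly in* $z$;

(c) $\sup_nOC_n(f^*,\alpha)<\infty$ *for every* $\alpha\in(0,1)$;

(d) *there is a policy $\delta$ such that* $\sup_nOC_n(\delta,\alpha)<\infty$ *for every* $\alpha\in(0,1)$.

To describe the size of the loss, define
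$$G(\theta,\eta):=\sup_{\mathcal P}[-d_1-\theta d_2-\eta d_3],\qquad \gamma(m,\zeta):=G\Big(\frac{\zeta}{\sigma\sqrt m},\frac{\zeta^2-1}{\sigma^2m}\Big),$$
$$\Gamma_n(z):=\int_1^nE\,\gamma\big(m,\;z\sqrt{m/n}+Z\sqrt{1-m/n}\,\big)\,dm,\qquad R(n):=1+\int_1^n\frac{I(m)^{3/2}}{m^{5/4}}\,dm .$$

**THEOREM 2.5.** *Suppose that Assumptions 2.1 and 2.2 hold and that*
$$\sqrt m\,g(m)\to0\quad\text{as } m\to\infty. \tag{2.3}$$

(a) *Uniformly in $z$,*
$$\sup_\Delta P^\delta(S_n\le n\varrho^*+\sigma z\sqrt n)=\Phi(z)+\frac{\varphi(z)\Gamma_n(z)}{\sigma\sqrt n}+O\Big(\frac{R(n)}{\sqrt n}\Big).$$

(b) *For each $\alpha$, with $z=\Phi^{-1}(\alpha)$,*
$$q_n^*(\alpha)=n\varrho^*+\sigma z\sqrt n-\Gamma_n(z)+O(R(n)),\qquad OC_n(f^*,\alpha)=\Gamma_n(z)+O(R(n)).$$

(c) *For each $z$ we have $1+\Gamma_n(z)\asymp I(n)$. Moreover, $R(n)=O(I(n))$, and $R(n)=o(I(n))$ if $I$ is unbounded.*

Note that $R$ is bounded whenever $I(n)=O(n^b)$ for some $b<1/6$.

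**THEOREM 2.6.** *Suppose that Assumptions 2.1 and 2.2 hold, that $I$ is unbounded, and that $\liminf_{m\to\infty} mg(m)/I(m)=0$. Then for every policy $\delta$ and every $\alpha$,*
$$OC_n(f^*,\alpha)\to\infty\qquad\text{and}\qquad\limsup_{n\to\infty}\frac{OC_n(\delta,\alpha)}{OC_n(f^*,\alpha)}\ge1 .$$

Since $g=I'$, the lim inf condition holds if $I(n)=n^{o(1)}$.

These quantities can often be found from an ordinary average cost problem. Let $\varrho(\theta)$ be the optimal average cost for the one-stage cost $c+\theta\Psi/2$, and put
$$G_0(\theta):=\varrho^*+\theta\sigma^2/2-\varrho(\theta)\ge0 .$$
To measure uniqueness of the optimal action, let
$$\operatorname{dist}(x,a):=1\wedge\big(|c(x,a)-c(x,f^*)|+|h(x,a)-h(x,f^*)|+\|Q(\cdot\mid x,a)-Q(\cdot\mid x,f^*)\|\big),$$
where $f^*$ stands for $f^*(x)$ and the norm is total variation, and let
$$\mu(s):=\int\sup\{\operatorname{dist}(x,a):D(x,a)\le s\}\,\pi(dx).$$
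The integrand is universally measurable. Under the compactness and continuity assumptions of [7], with $h$ as in the Remark, dominated convergence gives $\mu(0+)=0$ whenever $f^*(x)$ is the only zero of $D(x,\cdot)$ for $\pi$-almost all $x$.

**COROLLARY 2.7.** *Let Assumptions 2.1 and 2.2 hold.*

(a) *Condition (2.3) holds if and only if $\varrho(\cdot)$ is differentiable at $0$. It holds if $\mu(0+)=0$.*

(b) *If $\mu(s)=O(s^b)$ for some $b>0$, the statements of Theorem 2.4 are equivalent to*
$$\int_{-1}^1G_0(\theta)\,|\theta|^{-3}\,d\theta<\infty .$$

**COROLLARY 2.8.** *Let Assumptions 2.1 and 2.2 hold, let $0<\alpha<1$, $z=\Phi^{-1}(\alpha)$ and $K>0$.*

(a) *If $\mu(0+)=0$ and $G_0(\theta)\sim K\theta^2$ as $\theta\to0$, then*
$$OC_n(f^*,\alpha)\sim\frac K{\sigma^2}\log n,\qquad \min_{\delta\in\Delta}\,\limsup_{n\to\infty}\frac{OC_n(\delta,\alpha)}{\log n}=\frac K{\sigma^2}.$$
*If moreover $\mu(s)=O(s^b)$ and $G_0(\theta)=K\theta^2+O(|\theta|^{2+b})$ for some $b>0$, then $OC_n(f^*,\alpha)=K\sigma^{-2}\log n+O(1)$.*

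(b) *If $G_0(\theta)\sim K|\theta|^p$ with $1<p<2$, then*
$$OC_n(f^*,\alpha)\sim\frac K{\sigma^p}\,n^{1-p/2}\int_0^1t^{-p/2}E\big|z\sqrt t+Z\sqrt{1-t}\big|^p\,dt .$$

*Remark.* Suppose that $f^*=f_0$ lies in a family of stationary policies $f_t$, $|t|<1$, along which the average of $c$ is $\varrho^*+O(t^2)$ while the average of $\Psi$ has a nonzero derivative at $0$. Then $G_0(\theta)\ge\theta^2/C$ near $0$. This is why a logarithmic loss is natural at a smooth interior optimum.

## 3. Proof of Theorem 2.5

We regard the process at its regeneration times as a controlled random walk, whose coordinates are the remaining time $m$ and the remaining centered budget $y$. We then enclose the optimal probability of meeting the budget between two explicit functions. In Sections 3–5 we divide $c$ by $\sigma$ and so assume $\sigma=1$.

**LEMMA 3.1.** (a) *Uniformly over policies, $E(\tau^4+W^4)\le C$, both for cycles and for the initial segment that ends at the first regeneration. Also $|H|\le Cv^{1/4}$ and $\sup_tEv(x_t)\le C$. The sum of $v(x_t)$ from any fixed time to the next regeneration has mean at most $C$.*

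(b) *For every cycle,*
$$EW=E\sum_{t<\tau}D(x_t,a_t),\qquad\Big|EW^2-E\sum_{t<\tau}\Psi(x_t,a_t)\Big|\le C(EW)^{2/3}.$$

*Proof.* (a) From $\widehat Qv\le\beta v$ we get $E[v(x_t);t<\tau]\le\beta^tEv(x_0)$. By Minkowski's inequality, $\sum_{t<\tau}v(x_t)^{1/4}$ is bounded in $L^4$, and hence so are $\tau$ and $W$. The two statements on $v(x_t)$ follow from the same bound and from $Qv\le\nu(v)+\beta v$.

Since $\nu(H)=0$, we have $QH=\widehat QH$. Iterating the optimality equation under $f^*$ gives $H=\sum_t\widehat Q^t(c-\varrho^*)$. Jensen's inequality gives $\widehat Qv^{1/4}\le\beta^{1/4}v^{1/4}$, so $|H|+|QH|\le Cv^{1/4}$.

(b) We have $W=M+\sum_{t<\tau}D(x_t,a_t)$, where
$$M:=H(x_0)+\sum_{t<\tau}\big[H(x_{t+1})1_{\{t+1<\tau\}}-QH(x_t,a_t)\big]$$
is a sum of martingale differences and is bounded in $L^4$. Thus $EM=0$. Since $E\sum_{t<\tau}h(x_t,a_t)=1$,
$$EM^2=\nu(H^2)+E\sum_{t<\tau}[\widehat Q(H^2)-(QH)^2]=E\sum_{t<\tau}\Psi .$$
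Finally, as $W-M\ge0$, Hölder's inequality gives
$$E|W^2-M^2|\le C\|W-M\|_{4/3}\le C\|W-M\|_1^{2/3}=C(EW)^{2/3}.\quad\blacksquare$$

The measure $\pi$ is the normalized occupation measure of an $f^*$-cycle, so (b) gives $d_1(P^*)=d_2(P^*)=0$.

For $m\ge1$ and $y\in\mathbb R$ we use the abbreviations
$$\zeta=\frac y{\sqrt m},\quad k=1+|\zeta|,\quad\psi=\psi(\zeta)=\frac1{1+\zeta^2},\quad\omega=e^{3|\zeta|}\varphi(\zeta),\quad\varphi_m=\frac{\varphi(\zeta)}{\sqrt m},$$
$$\varepsilon=\frac{I(m)}{\sqrt m},\qquad\lambda=\varepsilon^{3/2},\qquad \ell_P=-d_1-\frac{\zeta d_2}{\sqrt m}-\frac{(\zeta^2-1)d_3}m .$$
Then $\gamma=\sup_P\ell_P\ge0$ and $R'=\lambda/\sqrt m$. Also $\varepsilon\ge m^{-1/2}$, and $\varepsilon\to0$ by (2.3).

**LEMMA 3.2.** (a) *For $P\in\mathcal P$ and real $j\ge1$,*
$$j|d_2|/\sqrt m+j^2|d_3|/m\le d_1+Cj^2\varepsilon/\sqrt m .$$

(b) *If $\ell_P\ge0$, then $d_1+k|d_2|/\sqrt m+k^2|d_3|/m\le Ck^2\varepsilon/\sqrt m$.*

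(c) *The functions $\gamma$ and $g$ are locally Lipschitz, and almost everywhere*
$$\gamma+|\partial_\zeta\gamma|+m|\partial_m\gamma|\le Ck^2\varepsilon/\sqrt m,\qquad g+m|g'|\le C\varepsilon/\sqrt m .$$

(d) *We have $\Gamma_m(\zeta)\le Ck^3I(m)$, and Theorem 2.5(c) holds.*

*Proof.* (a) We have $g(t)\le C/t$ for $t\le2$, and $g(t)\le2I(t)/t$ for $t\ge2$ by monotonicity. Hence $g(m/j^2)\le Cj^2I(m)/m$, which is the claim.

(b) If $\ell_P\ge0$, then $d_1\le k|d_2|/\sqrt m+k^2|d_3|/m$. Insert this in (a) with $j=2k$.

(c) By (b), each function $\ell_P^+$ satisfies the stated bounds. Hence so does $\gamma=\sup_P\ell_P^+$. The same argument with $k=1$ applies to $g$.

(d) With $j=k+|Z|$,
$$\Gamma_m(\zeta)\le E\int_1^mg(t/j^2)\,dt\le E\big[j^2(I(m)+C\log j)\big]\le Ck^3I(m).$$
For a lower bound, fix $P$. On one of the four intervals $\pm[1/2,2/3]$, $\pm[2,3]$ we have both $-\zeta d_2\ge|d_2|/2$ and $-(\zeta^2-1)d_3\ge|d_3|/4$. For $m\le n/2$, the variable $z\sqrt{m/n}+Z\sqrt{1-m/n}$ falls in each of these intervals with probability at least $1/C$. Therefore $\Gamma_n(z)\ge C^{-1}\int_1^{n/2}g(4m)\,dm$, and $1+\Gamma_n(z)\asymp I(n)$.

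Finally, $\varepsilon(m)\le I(n)/\sqrt m$ for $m\le n$. So for every $L\ge1$,
$$R(n)\le1+\int_1^{LI(n)^2}\varepsilon(m)^{3/2}m^{-1/2}\,dm+4L^{-1/4}I(n).$$
The integral is $O(I(n))$, and it is $o(I(n))$ if $I(n)\to\infty$. As $L$ is arbitrary, the claims on $R$ follow. ■

Let $\mathcal L:=\partial_m-\frac12\partial_y^2$ and $u_0:=\Phi(\zeta)$, so that $\mathcal Lu_0=\mathcal L\varphi_m=0$. With constants $C_1$ and $\Lambda\ge1$ to be chosen, define
$$w:=\varphi_m\,[\Gamma_m(\zeta)-\kappa(\zeta^2-1)],\qquad e:=\lambda\psi+C_1R(m)\varphi_m,\qquad u^\pm:=u_0+w\pm\Lambda e .$$
Until $\Lambda$ is fixed, constants that depend on it are written $C_\Lambda$. For a function $F(m,y)$ put
$$\operatorname{Rem}F:=F(m-\tau,y-W)-F+\tau\,\partial_mF+WF_y-\tfrac12W^2F_{yy},\qquad Y:=(\tau+W^2)/m .$$

**LEMMA 3.3.** *For a suitable $C_1$ and all large $\Lambda$:*

(a) $\mathcal Lw=\varphi_m\gamma-\kappa\,\partial_y^3u_0$ *and* $\mathcal Le\ge\lambda\psi/(8m)$ *for* $m>1$.

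(b) *For $m\ge8$,*
$$|w|+\sqrt m|w_y|+m|w_{yy}|+m|\partial_mw|\le C\varepsilon\omega .$$
*If also $\tau\le m/2$ and $|W|\le\sqrt m$, then $|\operatorname{Rem}w|\le C\varepsilon\psi Y^{5/4}$ and $|\operatorname{Rem}e|\le C\varepsilon\psi Y^{3/2}$.*

(c) *For $m\ge1$ we have $u^+\ge\lambda\psi$, $u^-\le1-\lambda\psi$ and $|u^\pm-1_{\{y\ge0\}}|\le C_\Lambda\psi$.*

*Proof.* (a) By the formula for the marginals of a Brownian bridge, $\varphi_m\Gamma_m$ is the Duhamel integral $\int_1^m\varphi_{m-t}*(\varphi_t\gamma)\,dt$. Its source is bounded and locally Lipschitz, so $\mathcal L(\varphi_m\Gamma_m)=\varphi_m\gamma$. The other term of $w$ equals $-\kappa m\,\partial_y^3u_0$. This proves the first identity.

Next, $\lambda'\ge-3\lambda/(4m)$, $-\zeta\psi'/2=\psi-\psi^2$ and $\psi''\le6\psi^2$. Hence
$$\mathcal Le\ge\frac\lambda m\Big(\frac\psi4-4\psi^2+C_1\varphi(\zeta)\Big).$$
It suffices to choose $C_1$ so that $C_1\varphi\ge4$ wherever $\psi\ge1/32$.

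(b) We use the interior Schauder estimate for the heat equation [9, Chapter 8]. If $\mathcal LF=f$ on $(1/4,1]\times(-2,2)$, then on $[1/2,1]\times[-1,1]$ the functions $F_y$, $F_{yy}$ and $\partial_mF$ are bounded, and the last two are Hölder continuous with exponents $1/4$ in $m$ and $1/2$ in $y$. All these bounds are at most $C(\sup|F|+\sup|f|+\operatorname{Lip}f)$.

Apply this to $w$ on $(m/4,m]\times(y-2\sqrt m,y+2\sqrt m)$, rescaled to the unit cylinder. Points of this set have $|\zeta'|\ge|\zeta|-2$. So by Lemma 3.2(c), (d), the right-hand side is at most $C\varepsilon\omega$. The assertions on $w$ follow, since $\omega\le C\psi$.

Lemma 3.2(c), (d) also give $m|\lambda'|+m^2|\lambda''|\le C\lambda$ and $R\le CI$. Hence $|\partial_m^i\partial_y^je|\le C\varepsilon\psi m^{-i-j/2}$ almost everywhere for $i\le2$, $j\le3$. This bounds $\operatorname{Rem}e$.

(c) We have $|w|\le C\varepsilon k^3\varphi$ and $\min(u_0,1-u_0)\ge\varphi/k$. Distinguishing the cases $C\varepsilon k^4\le1$ and $C\varepsilon k^4>1$, we get $|w|\le\min(u_0,1-u_0)+C\lambda\psi$. Since $\lambda\psi\le e\le C\psi$, part (c) follows. ■

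Let $\bar u^\pm$ be $u^\pm$ truncated to $[0,1]$. For a cycle started with integer remaining time $m$ and budget $y$, put
$$U^\pm:=\bar u^\pm(m-\tau,y-W)\ \text{ if }\tau<m,\qquad U^\pm:=1_{\{S_m-m\varrho^*\le y\}}\ \text{ if }\tau\ge m .$$

**LEMMA 3.4.** *There are $\Lambda$ and $m_0$ such that, for all integers $m\ge m_0$ and all $y$:*

(a) *every cycle satisfies*
$$EU^+\le\bar u^+(m,y)-\tfrac12\varphi_m(\gamma-\ell_P)1_{\{u^+(m,y)<1\}};$$

(b) *some cycle policy, chosen measurably in $(m,y)$, satisfies $EU^-\ge\bar u^-(m,y)$.*

*Proof.* We may assume $u^+<1$ in (a) and $u^->0$ in (b), since otherwise the claim is trivial. Then $\bar u^\pm=u^\pm$ at $(m,y)$. Below, $o(\cdot)$ refers to $m\to\infty$ with $\Lambda$ fixed, uniformly in $y$ and $P$. Write $u=u^\pm$ and $r=u-u_0$.

*Step 1: expansion.* Put
$$\Pi:=-\tau\,\partial_mu-Wu_y+\tfrac12W^2u_{yy}+\big(\tfrac12\tau W-\tfrac16W^3\big)\partial_y^3u_0 .$$
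Let $B:=\{\tau\le m/2,\ |W|\le\sqrt m\}$. On $B$, Taylor's formula for $u_0$ (with $\partial_m\partial_yu_0=\frac12\partial_y^3u_0$) and Lemma 3.3(b) give
$$|u(m-\tau,y-W)-u-\Pi|\le C\psi\,(Y^2+\varepsilon Y^{5/4}+\Lambda\varepsilon Y^{3/2}).$$
Since $EY^2\le C/m^2$ and $m^{-1/2}\le\varepsilon$, the right side has mean at most $(C_2+o(1))\lambda\psi/m$, with $C_2$ independent of $\Lambda$.

Off $B$ we have $Y\ge1/2$, so $|u-1_{\{y\ge0\}}|+|\Pi|\le C_\Lambda\psi Y^2$. As $c\ge0$, the centered partial sums within the cycle are at most $|W|+\varrho^*\tau$ in absolute value. Hence, by Lemma 3.3(c), $|U^\pm-1_{\{y\ge0\}}|\le C_\Lambda\psi$ unless $|\zeta|\ge1$ and $|W|+\varrho^*\tau\ge|y|/2$. The latter event has probability at most $C/y^4\le C\psi/m^2$. Therefore
$$E[|U^\pm-u-\Pi|;B^c]\le C_\Lambda\psi/m^2=o(\lambda\psi/m).$$
By Lemma 3.3(c), $\bar u^+\le u^+$ and $\bar u^-\ge u^-$. So
$$\pm(EU^\pm-u^\pm-E\Pi)\le(C_2+o(1))\lambda\psi/m. \tag{3.1}$$
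Moreover, by (2.1) and Lemma 3.3(a),
$$E\Pi/E\tau=\varphi_m(\ell_P-\gamma)-d_1r_y+d_2r_{yy}\mp\Lambda\mathcal Le. \tag{3.2}$$

Fix $\Lambda\ge8(C_2+1)$, large enough for Lemma 3.3. As $E\tau\ge1$, the last term of (3.2) absorbs the right side of (3.1) and any further $o(\lambda\psi/m)$. It remains to prove that
$$\mathcal E:=\varphi_m(\ell_P-\gamma)-d_1r_y+d_2r_{yy}$$
is at most $\frac12\varphi_m(\ell_P-\gamma)+o(\lambda\psi/m)$ for all $P$ in case (a), and at least $-o(\lambda\psi/m)$ for a suitable $P$ in case (b).

By Lemma 3.3(b) and $R\le CI$, there is $C_0\ge1$ such that
$$\sum_{j=0}^2m^{j/2}|\partial_y^j(r\mp\Lambda\lambda\psi)|\le C_0\Lambda\varepsilon\omega,\qquad\sqrt m|r_y|+m|r_{yy}|\le C_0\Lambda\Big(\varepsilon\omega+\frac{\lambda\psi}k\Big). \tag{3.3}$$

*Step 2: the central zone* $\varphi(\zeta)\ge8C_0\Lambda\lambda\psi/k$. Here $\varepsilon^{1/2}\le k\varphi^{1/3}$, so both $k\varepsilon$ and $e^{3|\zeta|}\varepsilon$ are at most $C\varepsilon^{1/2}$. Put $\vartheta:=(|r_y|+\sqrt m|r_{yy}|)/\varphi_m$. By (3.3), for large $m$,
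$$\vartheta\le\tfrac14,\qquad\vartheta\varphi_mk^2\varepsilon/\sqrt m=o(\lambda\psi/m). \tag{3.4}$$
Also
$$|-d_1r_y+d_2r_{yy}|\le\vartheta\varphi_m(d_1+|d_2|/\sqrt m). \tag{3.5}$$
Lemma 3.2(a) with $j=3k$ gives $2\ell_P+d_1+|d_2|/\sqrt m\le Ck^2\varepsilon/\sqrt m$. Consequently
$$\ell_P+\vartheta\Big(d_1+\frac{|d_2|}{\sqrt m}\Big)\le(1-2\vartheta)\ell_P+\frac{C\vartheta k^2\varepsilon}{\sqrt m}\le\frac{\ell_P+\gamma}2+\frac{C\vartheta k^2\varepsilon}{\sqrt m}.$$
With (3.4) and (3.5), this is the bound needed in (a).

For (b), fix a sequence of cycle policies that includes $f^*$ and whose vectors $(d_1,d_2,d_3)$ are dense among all such vectors. Use the first one with $\ell_P\ge(\gamma-m^{-2})^+$. Then Lemma 3.2(b), (3.4) and (3.5) give $\mathcal E\ge-o(\lambda\psi/m)$.

*Step 3: the outer zone* $\varphi(\zeta)<8C_0\Lambda\lambda\psi/k$. Here $|\zeta|\to\infty$ as $m\to\infty$. Also $\varphi^{2/3}\le C_\Lambda\varepsilon$, so
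$$\varepsilon\omega\le C_\Lambda\varepsilon^2e^{3|\zeta|}\varphi^{1/3}=o(\lambda\psi/k^2).$$
In case (b) take $P=P^*$. Then $\mathcal E=-\varphi_m\gamma\ge-C\varepsilon\omega/m$, which suffices.

In case (a), if $\zeta>0$ then (3.3) gives $u^+-1=(1+o(1))\Lambda\lambda\psi>0$, which was excluded. If $\zeta<0$, then (3.3) gives $r_y=(1+o(1))\Lambda\lambda\psi'/\sqrt m>0$ and $\sqrt m|r_{yy}|\le r_y$. Hence
$$-d_1r_y+d_2r_{yy}\le r_y\,g(m)=o(\lambda\psi/m).\quad\blacksquare$$

*Proof of Theorem 2.5.* (a) Let $T_0<T_1<\dots$ be the regeneration times, and put $Z_i:=S_{T_i}-T_i\varrho^*$ and $m_i:=n-T_i$. Given the past before $x_{T_i}$ is drawn, the next cycle has some law $P_i\in\mathcal P$.

For a shift $s>0$ let $U_i^\pm:=\bar u^\pm(m_i,y\pm s-Z_i)$ if $m_i\ge1$, and $U_i^\pm:=1_{\{S_n-n\varrho^*\le y\pm s\}}$ otherwise. Stop at the first $i$ with $m_i<m_0$. By Lemma 3.4, $U_i^+$ is a supermartingale under every policy, and $U_i^-$ is a submartingale under the policy of Lemma 3.4(b).

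Since $\lambda\psi$ dominates all the Gaussian terms for large $|y|$, there is $y_0$ such that, for $1\le m<m_0$, we have $\bar u^+(m,\cdot)=1$ on $[y_0,\infty)$ and $\bar u^-(m,\cdot)=0$ on $(-\infty,-y_0]$. If $s\ge y_0+\varrho^*m_0$, then because $c\ge0$ the stopped value of $U^+$ is $1$ on the event $\{S_n-n\varrho^*\le y\}$.

For $U^-$, suppose that we stop at $(m,y')$ with $1\le m<m_0$ and $y'>-y_0$. The true remaining budget is $y'+s$. The conditional probability of exceeding it is at most $C(y'+s)^{-4}$. For $s$ large this is at most $\lambda\psi(y'/\sqrt m)\le1-u^-(m,y')$. Thus in all cases the stopped value of $U^-$ is at most the conditional probability of $\{S_n-n\varrho^*\le y\}$. Fix such an $s$.

We have $|u_y^\pm|\le C/\sqrt m$ and $|\partial_mu^\pm|\le C/m$ for $m\ge8$. Also $E(T_0+|Z_0|)\le C$. Hence $EU_0^\pm=\bar u^\pm(n,y)+O(n^{-1/2})$. It follows that every policy satisfies
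$$P^\delta(S_n-n\varrho^*\le y)+\tfrac12E\sum_{i:\,m_i\ge m_0}\varphi_{m_i}(\gamma-\ell_{P_i})1_{\{u^+<1\}}\le u^+(n,y)+\frac C{\sqrt n}, \tag{3.6}$$
where the summands are evaluated at $(m_i,y+s-Z_i)$. Likewise, some policy satisfies $P^\delta(S_n-n\varrho^*\le y)\ge u^-(n,y)-C/\sqrt n$.

Since $m|\lambda'|\le C\lambda$, we have $\lambda(n)\sqrt n\le CR(n)$. So $e(n,y)\le CR(n)/\sqrt n$, and (a) follows.

(b) By Lemma 3.3(b), the function $z\mapsto\varphi(z)\Gamma_n(z)/\sqrt n$ has derivative $O(\varepsilon(n))$. Also $\varepsilon(n)^2=o(R(n)/\sqrt n)$. Hence, for $z=\Phi^{-1}(\alpha)$ and $z'=z+(bR(n)-\Gamma_n(z))/\sqrt n$ with $b$ bounded,
$$\Phi(z')+\frac{\varphi(z')\Gamma_n(z')}{\sqrt n}=\alpha+(b\varphi(z)+o(1))\frac{R(n)}{\sqrt n}. \tag{3.7}$$
Taking $b$ large of either sign and using (a), we obtain the expansion of $q_n^*(\alpha)$.

Now apply this to the model in which $f^*(x)$ is the only feasible action. There $g=0$ and $R$ is bounded, so
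$$q_n(f^*,\alpha)=n\varrho^*+z\sqrt n+O(1). \tag{3.8}$$
This proves (b). Part (c) is in Lemma 3.2. ■

Note that (3.8) does not require (2.3).

## 4. Proofs of Theorems 2.6 and 2.4

A policy that serves all horizons also serves a random horizon. Averaging over the horizon smooths the problem and removes the gains made near its end.

**LEMMA 4.1.** *Assume (2.3), and let $z=\Phi^{-1}(\alpha)$. There is $C_3\ge1$ such that, for every policy $\delta$ and all large integers $N$, some $n\ge N$ satisfies*
$$q_n(\delta,\alpha)\ge n\varrho^*+z\sqrt n-C_3\big(1+Ng(N/C_3)\big).$$

*Proof.* *Step 1: a test function.* Mills' ratio $M(\zeta)=\int_0^\infty e^{-\zeta t-t^2/2}\,dt$ solves $M''-\zeta M'-M=0$, and so does $M(-\zeta)$. Put $F(\zeta):=1-b_1M(-\zeta)$ for $\zeta\le z$ and $F(\zeta):=b_2M(\zeta)$ for $\zeta\ge z$, with $b_1,b_2>0$ chosen so that $F\in C^1$. Then $F$ is bounded and
$$F''-\zeta F'-F=-1_{\{\zeta\le z\}},\qquad-F'\asymp\psi,\qquad|F''|\le C\psi .$$
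Integration by parts gives $EF(Z)=\alpha$.

Let $\chi:=\Phi+2\psi$. Then $\chi(y)-\psi(y)\ge1_{\{y\ge0\}}$ and $|\chi'(y)|\le C(1+|y|)^{-3}$. Both $f=\chi$ and $f=\chi-\psi$ satisfy
$$|f(y+t)-f(y)|\le C(|t|+t^2)\psi(y). \tag{4.1}$$
Let $\eta:=L/\sqrt N$, where $L\ge1$ is a constant to be chosen, and put $F_\eta(\zeta):=\int F(\zeta+\eta y)\chi'(y)\,dy$. Splitting the integral at $\eta|y|=(1+|\zeta|)/2$ shows that
$$|F_\eta-F|\le C\eta,\qquad|F_\eta'-F'|\le C\eta\psi,\qquad|F_\eta''|\le C\psi .$$
Thus $-F'_\eta\asymp\psi$ for large $N$. Moreover,
$$F_\eta''=\zeta F_\eta'+F_\eta-\chi\Big(\frac{z-\zeta}\eta\Big)+\eta\int yF'(\zeta+\eta y)\chi'(y)\,dy. \tag{4.2}$$
The last term is $O(\eta)$, and every term on the right except the one with $\chi((z-\zeta)/\eta)$ has derivative at most $C$ in absolute value.

Define
$$u(t,s):=\sqrt{N/t}\,F_\eta(s/\sqrt t)\quad(t\ge N),\qquad u(t,s):=EF_\eta\Big(\frac{s+Z\sqrt{N-t}}{\sqrt N}\Big)\quad(t\le N).$$
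Let $p_t:=\frac12\sqrt N\,t^{-3/2}$, so that $1\le\sum_{t\ge N}p_t\le2$. With $\bar t:=\max(t,N)$ we have
$$0<-u_s\le C\sqrt N/\bar t,\qquad|u_{ss}|\le C|u_s|/\sqrt{\bar t}.$$
Hence, for every $P\in\mathcal P$,
$$d_1u_s+d_2u_{ss}\le C\sqrt N\,g(\bar t/C)/\bar t. \tag{4.3}$$
Since $\sqrt m\,g(m)$ is nonincreasing, the right side has sum at most $C\sqrt N\,g(N/C)$ over $t\ge0$.

*Step 2: one cycle.* Fix $b\ge0$ and let $s_n:=b+S_n-n\varrho^*$. Consider a cycle starting at time $t$ with $s_t=s$, and put $V:=|W|+(1+\varrho^*)\tau$. The expected increment of $u$ over this cycle is
$$E\tau\,\big[u_t+\tfrac12u_{ss}+d_1u_s+d_2u_{ss}\big]$$
plus the mean of the Taylor remainder.

Suppose first that $t<N$. Then $u_t+\frac12u_{ss}=0$. We have $|u_t|+|u_{ss}|\le C/N$ at all times. Differentiating the heat kernel gives, with $m=N-t$,
$$|u_{sss}|+|u_{ts}|\le C/(N\sqrt m),\qquad|u_{tt}|\le C/(Nm).$$
Treating $\tau\le m/2$ and $\tau>m/2$ separately, we find that the remainder is at most $CV^3/(N\sqrt m)$. These bounds have means summing to at most $C/\sqrt N$ over $t<N$.

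Now suppose that $t\ge N$, and put $\zeta=s/\sqrt t$ and $y=(z-\zeta)/\eta$. Then $u_t=-p_t(F_\eta+\zeta F_\eta')$ and $u_{ss}=2p_tF_\eta''$. By (4.2),
$$u_t+\tfrac12u_{ss}=-p_t(\chi(y)+O(\eta)).$$
Since $\eta\sqrt t\ge L$, formulas (4.1) and (4.2) bound the remainder by $Cp_tV^4(t^{-1/2}+\psi(y)/L)$. If $s_n\le z\sqrt n$ at some time $n$ in the cycle, then $y+CV/L\ge0$. So (4.1) also gives
$$\sum_{t\le n<t+\tau}p_n1_{\{s_n\le z\sqrt n\}}\le p_t\,\tau\,\big[\chi(y)-\psi(y)+CV^2\psi(y)/L\big].$$
Fix $L$ so large that, after taking means, the term $-\psi(y)$ absorbs the terms with $\psi(y)/L$. Then the expected increment of $u$ plus the mean of this sum is at most $C\eta p_t$ plus a constant times the right side of (4.3).

*Step 3: summation.* Each $t$ starts at most one cycle, and $u(t,\cdot)\to0$ uniformly as $t\to\infty$. By Lemma 3.1(a), the initial segment and the times between $N$ and the next regeneration contribute $O(N^{-1/2})$. Therefore
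$$\sum_{n\ge N}p_nP^\delta(s_n\le z\sqrt n)\le EF(Z+b/\sqrt N)+\frac{C(1+Ng(N/C))}{\sqrt N}.$$
Also $EF(Z+t)\le\alpha-t/C$ for $0\le t\le1$. Take $b=C_3(1+Ng(N/C_3))$, which is $o(\sqrt N)$ by (2.3). For $C_3$ large the right side above is less than $\alpha$. Hence $P^\delta(s_n\le z\sqrt n)<\alpha$ for some $n\ge N$. ■

*Proof of Theorem 2.6.* If (2.3) failed, we would have $g(m)\asymp m^{-1/2}$, contrary to the lim inf condition. So Theorem 2.5 applies and gives $OC_n(f^*,\alpha)\asymp I(n)$ for large $n$.

By hypothesis, $1+Ng(N/C_3)=o(I(N))$ along some sequence $N\to\infty$. As $I$ is nondecreasing, Lemma 4.1 and (3.8) give $q_n(\delta,\alpha)\ge q_n(f^*,\alpha)-o(I(n))$ along some sequence $n\to\infty$. ■

*Proof of Theorem 2.4.* Statement (a) implies (2.3), so it implies (b) by Theorem 2.5 and Lemma 3.2(d). By (3.8), (b) implies (c), and (c) trivially implies (d). Suppose now that $\delta$ satisfies (d) and that $I$ is unbounded. We reach a contradiction in each of three cases.

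*Case 1: (2.3) fails.* Then there are laws $P_n\in\mathcal P$ with $d_1\le1/n$ and $d_2\to d\ne0$. For horizon $n$, use $P_n$ in every cycle. The fourth moments are bounded, so the functional central limit theorem for triangular arrays shows that $(S_n-n\varrho^*)/\sqrt n$ converges in law to $\sigma'Z$, where $\sigma'=\sqrt{1+2d}\ne1$. Together with (3.8) and (d), this gives
$$\limsup_n\frac{q_n(\delta,\alpha)-n\varrho^*}{\sqrt n}\le\min\{\Phi^{-1}(\alpha),\sigma'\Phi^{-1}(\alpha)\}\quad\text{for all }\alpha. \tag{4.4}$$
The right side has a negative integral over $(0,1)$.

On the other hand,
$$S_n-n\varrho^*\ge H(x_0)-H(x_n)+\sum_{t<n}[H(x_{t+1})-QH(x_t,a_t)].$$
This lower bound has mean $O(1)$ and second moment $O(n)$. By the Cauchy–Schwarz inequality, the integral of $(q_n(\delta,\cdot)-n\varrho^*)/\sqrt n$ over $[t,1-t]$ is therefore at least $-C\sqrt t-o(1)$. For small $t$ this contradicts (4.4) and Fatou's lemma, which applies because quantiles are monotone in $\alpha$.

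*Case 2: $\liminf mg(m)/I(m)=0$.* This contradicts Theorem 2.6.

*Case 3: (2.3) holds and $mg(m)\ge I(m)/C$ for large $m$.* Consider the two levels $\Phi(\pm1)$, and let $y_\pm:=q_n(\delta,\Phi(\pm1))-n\varrho^*$. By (d) and Theorem 2.5,
$$y_\pm=\pm\sqrt n-\Gamma_n(\pm1)+O(R(n)).$$
By (3.7), the expected sum in (3.6) is $O(R(n)/\sqrt n)$ for both $y=y_+$ and $y=y_-$.

Let $J$ be the first $i$ with $T_i\ge n/2$ or $|Z_i|\ge\sqrt n/2$. For $i<J$ and large $n$, the numbers $\zeta_\pm:=(y_\pm+s-Z_i)/\sqrt{m_i}$ satisfy $\pm\zeta_\pm\in[1/4,3]$. At these points $u^+<1$ and $\varphi_{m_i}\ge1/(C\sqrt n)$. Hence
$$E\sum_{i<J}\sum_\pm(\gamma-\ell_{P_i})(m_i,\zeta_\pm)\le CR(n)=o(I(n)). \tag{4.5}$$

Write $0$ as a convex combination of $\zeta_+$ and $\zeta_-$. Its weights are bounded below, and the same combination of the values $\ell_{P_i}(m_i,\zeta_\pm)$ is at most $-d_1(P_i)+C/n$. Moreover,
$$\max_\pm\gamma(m_i,\zeta_\pm)\ge g(16n)-C/n .$$
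Since $g(16n)\ge I(n)/(Cn)$ and $I(n)\to\infty$, the inner sum in (4.5) is at least $d_1(P_i)+I(n)/(Cn)$ for large $n$. Thus $EJ=o(n)$ and $E\sum_{i<J}d_1(P_i)=o(\sqrt n)$. By Lemma 3.1, $ET_J=o(n)$ and
$$E|Z_J|\le C+CE\sum_{i<J}d_1(P_i)+C\sqrt{EJ}=o(\sqrt n).$$
This contradicts the definition of $J$. ■

## 5. Proofs of the corollaries

Put $\varpi(t):=\sup\{|d_2|+|d_3|:P\in\mathcal P,\ d_1\le t\}$. This function is bounded.

**LEMMA 5.1.** *For $0<s\le1/2$,*
$$(1+s)G_0\Big(\frac\theta{1+s}\Big)-\mathrm{err}\le G(\theta,\eta)\le(1-s)G_0\Big(\frac\theta{1-s}\Big)+\mathrm{err},$$
*where* $\mathrm{err}:=C|\theta|^3/s^2+|\eta|\,\varpi(C|\eta|/s)$.

*Proof.* The number $\varrho(\theta)$ is the infimum over cycle policies of $E\sum_{t<\tau}(c+\theta\Psi/2)/E\tau$. Indeed, repeating a cycle policy attains its ratio. Conversely, after the infimum is subtracted from the one-stage cost, every cycle has a nonnegative conditional mean, and the incomplete cycles at both ends contribute $O(1)$ by Lemma 3.1(a). Thus
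$$G_0(\theta)=\sup[-d_1-\theta\tilde d_2],\qquad\tilde d_2:=\frac{E\sum_{t<\tau}(\Psi-1)}{2E\tau}.$$
By Lemma 3.1(b) and Young's inequality,
$$|\theta|\,|d_2-\tilde d_2|\le C|\theta|d_1^{2/3}\le sd_1/2+C|\theta|^3/s^2 .$$
Distinguishing whether or not $d_1\le C|\eta|/s$, we also get $|\eta d_3|\le sd_1/2+|\eta|\varpi(C|\eta|/s)$. The lemma follows. ■

**LEMMA 5.2.** *Let $t>0$. For a cycle with $d_1\le t$ and a measurable function $f$ on $X$ with $|f|\le1$,*
$$|d_2|+|d_3|+\Big|\frac{E\sum_{i<\tau}f(x_i)}{E\tau}-\pi(f)\Big|\le C\big(\mu(\sqrt t)+\sqrt t\big)^{1/4}.$$

*Proof.* Run the cycle together with an $f^*$-cycle $(\tau^*,W^*)$ from the same initial state. While they agree, couple their transitions, including regeneration, maximally. Let $B_i$ be the event that both are still running and have agreed up to time $i$. On $B_i$, the next step fails with probability at most $2\operatorname{dist}(x_i,a_i)$. Splitting according to whether $D(x_i,a_i)\le\sqrt t$ gives
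$$\sum_iE[\operatorname{dist}(x_i,a_i);B_i]\le\mu(\sqrt t)\,E\tau^*+d_1E\tau/\sqrt t\le C\big(\mu(\sqrt t)+\sqrt t\big).$$

Let $\Xi:=1$ if the coupling fails, and $\Xi:=1\wedge|W-W^*|$ otherwise. Then $E\Xi^4\le E\Xi\le C(\mu(\sqrt t)+\sqrt t)$. Each of $\tau$, $W^2$, $W^3$, $\tau W$ and $\sum f(x_i)$ differs from its counterpart under $f^*$ by at most $C\,\Xi\,(\tau+\tau^*+|W|+|W^*|)^3$. Hölder's inequality completes the proof. ■

*Proof of Corollary 2.7.* The number $g(m)$ is the largest of the four values $G(\pm m^{-1/2},\pm m^{-1})$. Lemma 5.1 with $s=1/2$ gives
$$\tfrac32\max_\pm G_0\Big(\pm\frac2{3\sqrt m}\Big)-\mathrm{err}\le g(m)\le\tfrac12\max_\pm G_0\Big(\pm\frac2{\sqrt m}\Big)+\mathrm{err}, \tag{5.1}$$
with $\mathrm{err}=Cm^{-3/2}+\varpi(C/m)/m=O(1/m)$.

(a) By (5.1), condition (2.3) is equivalent to $G_0(\theta)=o(\theta)$. Since $G_0\ge0=G_0(0)$, this means that $\varrho$ is differentiable at $0$. For $m\ge1$ we also have $\sqrt m\,g(m)\le\varpi(C/\sqrt m)$. By Lemma 5.2 this tends to $0$ if $\mu(0+)=0$.

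(b) By Lemma 5.2, the error in (5.1) is now integrable in $m$. Substitute a constant multiple of $m^{-1/2}$ for $|\theta|$. ■

*Proof of Corollary 2.8.* Put $p=2$ in (a). In both parts (2.3) holds by Corollary 2.7(a). In (a), Lemma 5.2 gives $\varpi(0+)=0$. Apply Lemma 5.1, letting first $m\to\infty$ and then $s\to0$. This shows that
$$m^{p/2}\gamma(m,\zeta)\to K|\zeta|^p\quad\text{locally uniformly in }\zeta .$$
By (5.1), $\gamma(m,\zeta)\le g(m/k^2)\le Ck^2m^{-p/2}$. We may therefore pass to the limit under the expectation in $\Gamma_n(z)$. For $p=2$ this gives $\Gamma_n(z)\sim K\log n$. For $p<2$, the substitution $m=nt$ gives the expression in (b). Now apply Theorem 2.5, and also Theorem 2.6 when $p=2$.

Under the stronger hypotheses in (a), take $s=m^{-1/8}/2$ in Lemma 5.1. Then $\gamma(m,\zeta)=K\zeta^2/m+O(k^Cm^{-1-b'})$ for some $b'>0$. Hence $\Gamma_n(z)=K\log n+O(1)$, and $R$ is bounded. ■

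## 6. Example

Consider the inventory version of the system in [7, Section 5]:
$$x_{t+1}=(x_t+a_t-\xi_t)^+,\qquad X=[0,\infty),\qquad A(x)=[a_-,a_+]\subset(0,1).$$
The demands $\xi_t$ are independent and exponential with mean $1$. Fix a nominal production rate $a^*\in(a_-,a_+)$ and an exponent $r>1$, and let
$$c(x,a)=a+|a-a^*|^r+e^{-(x+a)} .$$
The three terms are the production cost, a charge for departing from the nominal rate, and the expected shortage.

Assumptions 2.1(a)–(c) hold with $\nu$ the unit mass at $0$, $h=e^{-(x+a)}$, $v(x)=e^{qx}$ and $\beta=e^{qa_+}/(1+q)$, for small $q>0$. The next state has mean $x+a-1+e^{-(x+a)}$. Therefore (d) holds with
$$\varrho^*=1,\qquad H(x)=-x,\qquad f^*\equiv a^*,\qquad D(x,a)=|a-a^*|^r .$$
The optimal action is unique. By the optimality equation, the opportunity cost of $f^*$ in the mean is bounded for every $r$. Put
$$b(y):=2e^{a^*}(1-e^{-y})-(1+\tanh a^*)(1-e^{-2y}),\qquad B(y):=\int_0^yb(t)\,dt .$$
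The function $b$ is bounded and Lipschitz, and it is positive for $y>0$.

**PROPOSITION 6.1.** *Let $p=r/(r-1)$ and*
$$K=(r-1)\int\Big(\frac{b(x+a^*)}{2r}\Big)^p\pi(dx)>0 .$$
*Then $\sigma^2=B(a^*)>0$, and for every $\alpha\in(0,1)$:*

(a) *if $r<2$, then $OC_n(f^*,\alpha)$ is bounded;*

(b) *if $r=2$, then $OC_n(f^*,\alpha)=K\sigma^{-2}\log n+O(1)$, and every policy $\delta$ has $\limsup_n OC_n(\delta,\alpha)/\log n\ge K\sigma^{-2}$;*

(c) *if $r>2$, then $OC_n(f^*,\alpha)\sim C_\alpha n^{(r-2)/(2r-2)}$, with $C_\alpha>0$ given by Corollary 2.8(b).*

*For $r\ge2$, no policy has bounded opportunity cost at every level.*

*Proof.* Here $\Psi(x,a)=\Psi_0(x+a)$, where $\Psi_0(y)=1-2ye^{-y}-e^{-2y}$. Direct differentiation shows that $f:=b-\Psi_0'$ satisfies $f'(y)+f(y)=b(y+a^*)$ and $f(0)=0$. So $f$ is the derivative of $y\mapsto EB((y-\xi)^++a^*)$. With $H_2(x):=B(x+a^*)-B(a^*)$, this yields
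$$\Psi+QH_2-H_2=B(a^*)+B(x+a)-B(x+a^*).$$
The sum of $QH_2-H_2$ over a cycle has mean zero. Hence $\sigma^2=B(a^*)$. By the proof of Lemma 5.1, $G_0(\theta)$ is the supremum of the cycle averages of
$$-|a-a^*|^r-\tfrac\theta2\,[B(x+a)-B(x+a^*)]. \tag{6.1}$$

For small $\theta$, the maximum of (6.1) over $a$ is attained within $C|\theta|^{p-1}$ of $a^*$. Uniformly in $x$, it equals
$$|\theta|^p\Big[(r-1)\Big(\frac{b(x+a^*)}{2r}\Big)^p+O(|\theta|^{p-1})\Big].$$
Every cycle policy for which the average of (6.1) is nonnegative has $d_1\le C|\theta|$. This includes a stationary policy that maximizes (6.1) pointwise. Also $\operatorname{dist}(x,a)\le C|a-a^*|$, so $\mu(s)\le Cs^{1/r}$.

Lemma 5.2 now lets us replace the occupation measures of these policies by $\pi$. We obtain $G_0(\theta)=K|\theta|^p(1+O(|\theta|^{b'}))$ for some $b'>0$. The assertions follow from Corollaries 2.7 and 2.8. ■

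As $r$ ranges over $(2,\infty)$, the exponent in (c) takes every value in $(0,1/2)$.
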